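\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\etal{\textit{et al.}}
\def\alg{\textsf{A-SRPT}}
\def\OPT{\mathit{OPT}_A}

\begin{document}
\title{A Short Proof of the A-SRPT Guarantee for Prediction-Assisted Scheduling in GPU Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \alg{} algorithm of Luo, Liu, Lee and Shroff starts training jobs in a GPU cluster in the order in which a virtual shortest-remaining-processing-time (SRPT) machine finishes their predicted workloads. Its competitive ratio for total completion time was derived through a chain of auxiliary instances and the optimality theorem for SRPT. This paper gives a short proof that needs neither. We mark the first $k$ jobs that an optimal cluster schedule completes and let SRPT move the marks, which bounds the $k$-th virtual completion time directly. A standard count of waiting time then yields the full theorem, with slightly smaller constants. As in the original proof, every job runs at least one iteration and times are not rounded to slots. No outside result is used.
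\end{abstract}

\section{Introduction}

A distributed deep learning job occupies several GPUs without interruption. Its speed depends on where these GPUs are, and its number of training iterations is unknown until it ends. For this setting, Luo \etal~\cite{luo} designed the online algorithm \alg{}. Their main theorem bounds its competitive ratio for total completion time by an affine function of the average error in the predicted iteration counts.

\alg{} takes its job order from a simulation of SRPT on one virtual machine. An analysis must therefore overcome three obstacles:

\textit{1)}~The simulation uses one preemptive machine, whereas the benchmark is an optimal schedule of the cluster.

\textit{2)}~The simulation runs on predicted workloads, and a small error can change its job order.

\textit{3)}~A job that has left the simulation may still wait for free GPUs or for a better placement.

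The proof in~\cite{luo} devotes a lemma to each obstacle. The first two lemmas construct intermediate schedules, and both rest on the optimality of SRPT. We show that these two obstacles can be passed together without constructing any schedule. Our contributions are as follows:

\begin{itemize}
\item We compare the $k$-th virtual completion time directly with the $k$-th completion time of any cluster schedule. The argument takes two paragraphs. It replaces Lemmas~1 and~3 of~\cite{luo} as well as the SRPT optimality theorem behind them.

\item We deduce Theorem~1 of~\cite{luo} under the assumptions of its original proof, namely unrounded time and at least one iteration per job. Our constants are slightly smaller, and they remain finite when a job requests the whole cluster.
\end{itemize}

\section{Background and Related Work}

\noindent{\bf 1) SRPT on a Single Machine:}
Schrage~\cite{schrage} proved that SRPT minimizes the number of unfinished jobs at all times, and Smith~\cite{smith} gave a second proof. Our rule for moving marks is a form of the classical exchange argument, applied to labels instead of schedules. Fixing one target and following the remaining volume of one set of jobs is also a known device. Gupta \etal~\cite{gupta} use it to simplify a flow-time analysis, and credit it to earlier work including~\cite{bansal,azar}. Their invariant concerns the jobs that the optimum leaves unfinished at the target time. We start from the jobs that it has finished, whose volume is limited by the capacity of the cluster.

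\smallskip
\noindent{\bf 2) List Scheduling from a Preemptive Schedule:}
Phillips, Stein and Wein~\cite{phillips} ordered jobs by their preemptive completion times, and Chekuri \etal~\cite{chekuri} obtained the order for parallel machines from a single fast machine. Luo \etal~\cite{luo} extended this analysis to multi-GPU jobs with placement delays. Our Lemma~\ref{lem:queue} is a condensed form of their Lemma~2, and we claim no new idea for it.

\smallskip
\noindent{\bf 3) Scheduling with Predictions:}
Purohit, Svitkina and Kumar~\cite{purohit} bounded total completion time in terms of the total prediction error. The conversion of an additive error into a ratio by a quadratic lower bound on the optimum appears there and in~\cite{luo}, and we reuse it. Bampis \etal~\cite{bampis} allowed release times on a single machine, and the schedule transformation in~\cite{luo} is adapted from theirs. We know of no proof of the \alg{} guarantee other than the one in~\cite{luo}.

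\section{System Model}

We recall the parts of the model and algorithm of~\cite{luo} on which the guarantee depends. Write $[X]=\{1,\ldots,X\}$.

\subsection{Jobs and Schedules}

The cluster has $G$ GPUs. Job $i\in[I]$ is released at time $r_i\ge0$, needs $g_i\in[G]$ GPUs, and runs $n_i\ge1$ iterations. A schedule gives it a start time $t_i\ge r_i$ and a placement. The placement determines a per-iteration time $\alpha_i\in[\alpha_i^{\min},\alpha_i^{\max}]$, where $\alpha_i^{\min}>0$. The job has exclusive use of its GPUs during $[t_i,C_i)$, where $C_i=t_i+n_i\alpha_i$. The objective is $\sum_iC_i$. Its value under \alg{} is $\Gamma_A$, and its offline optimum is $\OPT$.

Time is continuous and the horizon is unbounded. The model of~\cite{luo} is phrased in slots, but its proofs ignore rounding, and we follow them. Section~\ref{sec:disc} returns to this point.

The scheduler does not know $n_i$ and instead receives a prediction $\tilde n_i\ge0$. Put $\epsilon_i=|n_i-\tilde n_i|$, $\epsilon=\sum_i\epsilon_i$ and $\bar\epsilon=\epsilon/I$, and let
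\begin{align*}
g^{\max}&=\max_i g_i, & \rho&=\max_i\alpha_i^{\max}/\alpha_i^{\min},\\
\alpha^{\max}&=\max_i\alpha_i^{\max}, & \alpha^{\min}&=\min_i\alpha_i^{\min}.
\end{align*}

\subsection{The A-SRPT Algorithm}

For each job, \alg{} computes the per-iteration time $\tilde\alpha_i^{\min}\in[\alpha_i^{\min},\alpha_i^{\max}]$ of one compact placement. Given a delay parameter $\tau\ge0$, it proceeds in two stages.

\smallskip
\noindent{\bf 1) Virtual Machine:}
At time $r_i$, job $i$ arrives at a unit-speed preemptive machine with size $p_i=g_i\tilde n_i\tilde\alpha_i^{\min}/G$. It is {\em active} during $[r_i,\tilde C_i)$, where $\tilde C_i$ is the time at which it finishes there. A job of size zero finishes on arrival. Between consecutive arrivals and completions, the machine serves one active job of least remaining size, and it idles only if no job is active.

\smallskip
\noindent{\bf 2) Queue:}
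At time $\tilde C_i$, job $i$ joins a first-in-first-out queue. At the head of the queue, it is {\em blocked} until $g_i$ GPUs are free. It is then {\em held} for at most $\tau p_i$ time in the hope of a better placement, after which it starts. It counts as the head until it starts, and no job overtakes it.

\smallskip
Algorithm~1 of~\cite{luo} also specifies the placements and the actual holding times. Our proof covers every choice of these.

\section{Competitive Analysis by Moving Marks}

\subsection{Basic Idea}

The objective does not depend on which job finishes $k$-th. So we mark $k$ jobs that the optimum finishes early, and whenever SRPT passes over a marked job, we hand the mark to the job it prefers. This cannot increase the marked work. Once the virtual machine enters its last stretch of marked work, it has no more to do than the originally marked jobs that are still to arrive. The optimum must process those jobs too.

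\subsection{Workloads}

From now on, $t_i$, $\alpha_i$ and $C_i$ refer to \alg{}. Jobs are numbered in queue order, so $\tilde C_1\le\cdots\le\tilde C_I$. Fix any feasible {\em reference schedule}, with per-iteration times $\alpha_i^*$ and completion times $C_i^*$. Let $c_1\le\cdots\le c_I$ be the $C_i^*$ in sorted order. Define
\begin{align*}
w_i&=g_in_i\alpha_i/G, & \eta&=g^{\max}\alpha^{\max}\epsilon/G,\\
w_i^*&=g_in_i\alpha_i^*/G, & K&=G/(G-g^{\max}+1).
\end{align*}
For a set $J$ of jobs, write $p(J)=\sum_{i\in J}p_i$, and likewise $w(J)$ and $w^*(J)$.

Two per-iteration times of the same job differ by a factor of at most $\rho$. Hence $\tilde n_i\tilde\alpha_i^{\min}\le\rho n_i\alpha_i^*+\epsilon_i\alpha^{\max}$ and $n_i\alpha_i\le\rho\tilde n_i\tilde\alpha_i^{\min}+\epsilon_i\alpha^{\max}$. Multiplying by $g_i/G$ and summing over $J$ gives
\begin{equation}\label{eq:work}
p(J)\le\rho\,w^*(J)+\eta,\qquad w(J)\le\rho\,p(J)+\eta.
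\end{equation}
Also, there are only $G$ GPUs. If the reference schedule runs all of $J$ within an interval $[a,b]$, then
\begin{equation}\label{eq:area}
w^*(J)\le b-a.
\end{equation}

\subsection{Theoretical Performance Analysis}

We need one estimate for each stage of the algorithm.

\begin{lemma}\label{lem:marks}
$\tilde C_k\le\rho c_k+\eta$ for every $k\in[I]$.
\end{lemma}
Appendix~\ref{app:marks} proves this by moving marks.

\begin{lemma}\label{lem:queue}
$t_k\le\lambda\tilde C_k+K\eta$ for every $k\in[I]$, where $\lambda=1+\tau+\rho K$.
\end{lemma}
Appendix~\ref{app:queue} proves this by counting blocked and held time.

\begin{theorem}[Competitive ratio of \alg{}]\label{thm:main}
In continuous time, and with $n_i\ge1$ for all $i$, we have $\Gamma_A\le R\cdot\OPT$, where
\[
R=(2+\tau+\rho K)\rho+\frac{2g^{\max}\alpha^{\max}}{\alpha^{\min}}\bigl(1+\tau+(1+\rho)K\bigr)\bar\epsilon.
\]
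\end{theorem}

\begin{proof}
By the two lemmas,
\begin{equation}\label{eq:rank}
t_k\le\rho\lambda c_k+(\lambda+K)\eta.
\end{equation}
Job $k$ then runs for $n_k\alpha_k\le\rho n_k\alpha_k^*\le\rho C_k^*$. Summing over $k$,
\[
\Gamma_A\le(\lambda+1)\rho\sum_kC_k^*+(\lambda+K)I\eta.
\]
Every $w_i^*$ is at least $\alpha^{\min}/G$, so \eqref{eq:area} gives $c_k\ge k\alpha^{\min}/G$. Thus $\sum_kC_k^*\ge I^2\alpha^{\min}/(2G)$, and
\begin{equation}\label{eq:eta}
I\eta=\frac{I^2g^{\max}\alpha^{\max}\bar\epsilon}{G}
\le\frac{2g^{\max}\alpha^{\max}}{\alpha^{\min}}\,\bar\epsilon\sum_kC_k^*.
\end{equation}
Therefore $\Gamma_A\le R\sum_kC_k^*$ for every reference schedule.
\end{proof}

Theorem~1 of~\cite{luo} asserts the ratio
\[
(2+\tau+\rho K_0)\rho+\frac{2\rho g^{\max}\alpha^{\max}}{\alpha^{\min}}\bigl(1+\tau+(1+\rho)K_0\bigr)\bar\epsilon,
\]
with $K_0=G/(G-g^{\max})$. Since $K\le K_0$ and $\rho\ge1$, it follows from Theorem~\ref{thm:main}.

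\section{Comparison of the Proofs}

The proof in~\cite{luo} reaches the virtual machine in three steps. It first stretches an optimal cluster schedule and converts it into a processor-sharing schedule on one machine. It then lengthens the overestimated jobs to obtain an auxiliary instance. Finally, it shortens the underestimated jobs one at a time, rescheduling wherever two SRPT schedules diverge. The optimality of SRPT is imported to compare the resulting costs. The last two steps could be condensed, but this route would still need a relaxation, a perturbation bound and the optimality theorem.

Lemma~\ref{lem:marks} does the work of all three. Its proof observes only the SRPT run that the algorithm actually performs, and the cluster and the predictions enter only in its last display. That proof is valid for preemptive reference schedules too, since they satisfy~\eqref{eq:area}. For $G=1$, $\rho=1$ and $\epsilon=0$, it gives $\tilde C_k\le c_k$, which is Schrage's theorem. The whole chain thus costs no more than a short proof of the one result that it used to import.

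\section{Discussions}\label{sec:disc}

The following remarks are not needed for Theorem~\ref{thm:main}.

\smallskip
\noindent$\triangleright$ \textbf{Other objectives.}
Under the same assumptions, the ratio $R$ holds for every monotone, permutation-invariant norm of the completion times, including the makespan. Indeed, \eqref{eq:rank} and $n_k\alpha_k\le\rho C_k^*$ give
\[
\|C\|\le(\lambda+1)\rho\|C^*\|+(\lambda+K)\eta\|\mathbf 1\|.
\]
Averaging the cyclic shifts of $C^*$ shows that $\|\mathbf 1\|\sum_kC_k^*\le I\|C^*\|$. With~\eqref{eq:eta}, this yields $\|C\|\le R\|C^*\|$.

\smallskip
\noindent$\triangleright$ \textbf{Time slots.}
Suppose that jobs may start only at integer times, while the virtual machine is unchanged. Theorem~\ref{thm:main} still holds if all release times and durations $n_i\alpha_i$ are positive integers. Job $k$ now joins the queue at $\lceil\tilde C_k\rceil$, which adds at most $1$ to the right side of~\eqref{eq:wait}. But the virtual machine idles before time $1$, so $p([k])\le\tilde C_k-1$. This saves $\tau+\rho K\ge1$, and Lemma~\ref{lem:queue} is preserved.

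Without any condition on durations, integer start times would invalidate both our bound and that of~\cite{luo}. Take $G=m^2$ with $m$ even, $\rho=1$, $\tau=0$ and exact predictions, so that both ratios are at most $4$. At time $1$, release $m$ jobs that need $G/2$ GPUs for time $1/G^2$, and $G$ jobs that need one GPU for time $1/2$. \alg{} starts the wide jobs first, at most two per slot, and pays at least $m^3/2$. Starting the narrow jobs first costs $O(m^2)$.

\section{Conclusion}

We gave a self-contained proof of the \alg{} guarantee under the assumptions of the original analysis. Moving $k$ marks through the virtual schedule ties it directly to the cluster optimum, so that no auxiliary instance or optimality theorem is needed.

\appendices
\section{Proof of Lemma~\ref{lem:marks}}\label{app:marks}

\begin{proof}
Let $S$ be a set of $k$ jobs that the reference schedule completes by time $c_k$. Mark these jobs and run the virtual machine, regarded as idle before time $0$. Whenever it chooses an unmarked job while some marked job is active, move the mark from one such job to the chosen job. There are always exactly $k$ marked jobs, and no job gains or loses a mark before its release. Let $W$ be the total remaining size of the marked jobs, with unreleased jobs counted in full. By the SRPT rule a move cannot increase $W$, so $W$ never increases.

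Let $u\in[0,\tilde C_k]$ be the earliest time such that the machine serves marked jobs throughout the possibly empty interval $[u,\tilde C_k)$. Just before $u$ it is not serving a marked job, so no marked job is active. The unfinished marked jobs at that moment are therefore exactly
\[
J=\{i\in S: r_i\ge u\},
\]
and $W=p(J)$. The set $J$ is nonempty, because fewer than $k$ jobs finish before $\tilde C_k$. Service reduces $W$ at unit rate on $[u,\tilde C_k)$, so $\tilde C_k-u\le p(J)$. The reference schedule runs all of $J$ within $[u,c_k]$. Hence \eqref{eq:work}, \eqref{eq:area} and $\rho\ge1$ give
\[
\tilde C_k\le u+p(J)\le u+\rho(c_k-u)+\eta\le\rho c_k+\eta.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}

\begin{proof}
Throughout $[\tilde C_k,t_k)$, job $k$ is in the queue. The head and all running jobs therefore belong to $[k]$, and the head is either held or blocked. The held time totals at most $\tau p([k])$. While the head is blocked, at least $G-g^{\max}+1=G/K$ GPUs are busy. The jobs of $[k]$ use $G\,w([k])$ GPU time in all, so the blocked time totals at most $K\,w([k])$. By~\eqref{eq:work},
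\begin{equation}\label{eq:wait}
t_k\le\tilde C_k+(\tau+\rho K)\,p([k])+K\eta.
\end{equation}
Finally, $p([k])\le\tilde C_k$, since the virtual machine has finished all of $[k]$ by time $\tilde C_k$.
\end{proof}

\end{document}
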